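\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,theorem}
\usepackage[margin=25mm]{geometry}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bA}{{\boldsymbol{A}}}
\newcommand{\bC}{{\boldsymbol{C}}}
\newcommand{\bE}{{\boldsymbol{E}}}
\newcommand{\bF}{{\boldsymbol{F}}}
\newcommand{\bI}{{\boldsymbol{I}}}
\newcommand{\bM}{{\boldsymbol{M}}}
\newcommand{\bN}{{\boldsymbol{N}}}
\newcommand{\bO}{{\boldsymbol{O}}}
\newcommand{\bP}{{\boldsymbol{P}}}
\newcommand{\bS}{{\boldsymbol{S}}}
\newcommand{\bV}{{\boldsymbol{V}}}
\newcommand{\bY}{{\boldsymbol{Y}}}
\newcommand{\ba}{{\boldsymbol{a}}}
\newcommand{\bc}{{\boldsymbol{c}}}
\newcommand{\be}{{\boldsymbol{e}}}
\newcommand{\bv}{{\boldsymbol{v}}}
\newcommand{\bell}{{\boldsymbol{\ell}}}
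\newcommand{\balpha}{{\boldsymbol{\alpha}}}
\newcommand{\bbeta}{{\boldsymbol{\beta}}}
\newcommand{\bGamma}{{\boldsymbol{\Gamma}}}
\newcommand{\bOmega}{{\boldsymbol{\Omega}}}
\newcommand{\bPi}{{\boldsymbol{\Pi}}}
\newcommand{\bSigma}{{\boldsymbol{\Sigma}}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cQ}{{\mathcal Q}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\vare}{\varepsilon}
\newcommand{\hphi}{\widehat{\phi}_n}
\newcommand{\hchi}{\widehat{\chi}_n}
\newcommand{\hpsi}{\widehat{\psi}_n}
\newcommand{\hu}{\widehat{u}_n}
\newcommand{\hs}{\widehat{s}_n}
\newcommand{\halpha}{\widehat{\balpha}_n}
\newcommand{\hlambda}{\widehat{\lambda}_n}
\newcommand{\tlambda}{\widetilde{\lambda}_n}
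\newcommand{\OP}{O_{\PP}}
\newcommand{\oP}{o_{\PP}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\stoch}{\stackrel{\PP}{\longrightarrow}}
\newcommand{\proofend}{\hfill\mbox{$\Box$}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Pro}[Lem]{Proposition.}
\newtheorem{Cor}[Lem]{Corollary.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}

\begin{document}

\begin{center}
{\bfseries\Large Mixing convergence and efficient estimation\\[1mm]
of explosive roots for supercritical\\[2mm] AR($\infty$) processes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study autoregressive processes of infinite order whose unknown coefficients satisfy only a
weak summability condition. There may be infinitely many explosive characteristic roots, and roots
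on the unit circle are unrestricted. We prove that the coefficient sequence can be estimated
consistently from one trajectory, and that every finite group of explosive roots can be estimated at
the exponential rate of the finite order theory. For Gaussian innovations, a random scaling computed
from the data yields mixing convergence to a standard normal law. For a simple real root we also prove
a matching lower bound. It identifies the exact cost of not knowing the rest of the autoregressive
function in terms of its Beurling inner factor.
\end{abstract}

\section{Introduction}\label{sec_intro}

The asymptotic theory of supercritical AutoRegressive (AR) processes started with White \cite{Whi}
and Anderson \cite{And}. For an AR(1) process with parameter $\lambda$, $|\lambda|>1$, the error of
the Least Squares Estimator (LSE) has the order $|\lambda|^{-n}$. If the innovations are Gaussian, then
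the error becomes asymptotically normal after multiplication by the square root of the observed
information. For AR($p$) processes, Lai and Wei \cite{LaiWei} proved strong consistency without any
condition on the characteristic roots, and limit laws in the explosive case can be found in Jeganathan
\cite{Jeg}. H\"ausler and Luschgy \cite[Example 8.10]{HauLus} showed that the normal limit in the
AR(1) case holds in the sense of mixing convergence (see Appendix \ref{app_stable}). Hence the resulting
confidence intervals remain asymptotically valid conditionally on any fixed event of positive probability.

Barczy, Ned\'enyi and Pap \cite{BarNedPap} obtained mixing convergence for Gaussian AR(2) processes
with real roots $|\lambda_1|>\max\{1,|\lambda_2|\}$. Their random scaling contains no unknown
parameter. Their limit law lives on a line determined by $\lambda_1$, and it is the same whether
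$\lambda_2$ lies inside, on or outside the unit circle. This suggests the following question. How much
does one have to know about the rest of the dynamics in order to make inference on an explosive root,
and what is lost by not knowing it? All the results above suppose a finite order with a known bound.
In this paper we answer the question for processes of infinite order.

Let $\ZZ_+:=\{0,1,\ldots\}$, and consider the AR($\infty$) process
\begin{equation}\label{AR}
 X_t=\sum_{j=1}^\infty\vartheta_jX_{t-j}+Z_t,\qquad t\in\ZZ_+,
\end{equation}
with real coefficients. Only $X_0,\ldots,X_n$ are observed. Throughout the paper,
$\gamma\in(0,1/4]$ is a fixed number, and we suppose that
\begin{itemize}
 \item[(A1)] $\sum_{j=1}^\infty j^{2\gamma}|\vartheta_j|<\infty$;
 \item[(A2)] $(Z_t)_{t\in\ZZ_+}$ are independent and identically distributed, with a bounded density,
   mean $0$, variance $\sigma^2$ and $\EE|Z_0|^{1/\gamma}<\infty$;
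 \item[(A3)] the past $(X_t)_{t<0}$ is independent of $(Z_t)_{t\in\ZZ_+}$, and
   $\sup_{t<0}|X_t|<\infty$ almost surely.
\end{itemize}
For Gaussian innovations $\gamma$ can be taken arbitrarily small. Let $\DD$ be the open unit disc and
$\TT$ the unit circle. The autoregressive function
\[
 \phi(z):=1-\sum_{j=1}^\infty\vartheta_jz^j
\]
is analytic in $\DD$ and continuous on its closure. We call $\lambda\in\CC$ an explosive root if
$|\lambda|>1$ and $\phi(1/\lambda)=0$, and we call the process supercritical if it has such a root.
We impose no condition on the zeros of $\phi$. There may be infinitely many of them in $\DD$ and on
$\TT$, and $\phi$ may have a singular inner factor.

The usual approach to AR($\infty$) processes is to fit an autoregression of order $p_n=o(n)$ by least
squares, see Berk \cite{Ber} for stationary processes and Ing, Sin and Yu \cite{IngSinYu} for integrated
ones. In our setting this can fail for every choice of $p_n=o(n)$, see Proposition \ref{Pro_sieve}.
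On the explosive side, the closest results known to us concern a single explosive root with dependent
errors of bounded variance, see Magdalinos and Petrova \cite{MagPet} and Blumensaat \cite{Blu}.
We are not aware of an earlier consistency result for \eqref{AR} without restrictions on the roots.

We prove three things. First, $\phi$ and $\sigma^2$ can be estimated consistently by a convex program
(Theorem \ref{Thm_cons}). Second, write $\phi=\chi\psi$, where the polynomial
$\chi(z)=1-\alpha_1z-\cdots-\alpha_dz^d$ carries a finite group of explosive roots, which may be complex
or multiple. We construct an estimator $\halpha$ of $\balpha=(\alpha_1,\ldots,\alpha_d)^\top$ having the
rate which would be available if $\psi$ were known (Theorem \ref{Thm_stable}). For Gaussian innovations,
\[
 \hs^{-1}\bV_n^{1/2}(\halpha-\balpha)\to\cN_d(\boldsymbol 0,\bI_d)\qquad\text{mixing,}
\]
where $\hs$ and $\bV_n$ are functions of the observations (Theorem \ref{Thm_mixing}). Third, for a
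simple real root $\lambda$ and Gaussian innovations, this estimator is efficient (Theorem
\ref{Thm_eff}). Not knowing $\psi$ inflates the optimal error by exactly the factor
\[
 1/|\Theta(1/\lambda)|,\qquad\text{where $\Theta$ is the inner factor of $\psi$.}
\]
Thus stable roots and unit roots cost nothing, and even infinitely many further explosive roots cost
only a constant factor.

The proofs rest on two observations. A filter fitted with all the $n$ lags could conceivably reduce
the residual variance below $\sigma^2$ by exploiting the set where $\phi$ is very small. We exclude this
by Jensen's inequality on the domain where $|\phi(z)|$ dominates a small multiple of $|z|^{n+1}$
(Lemma \ref{Lem_key}). This gives only a logarithmic rate, while the observations grow exponentially.
However, if the estimate of $\psi$ is applied to the data \emph{twice}, then its error is multiplied
by a sequence that is stochastically bounded near the end of the sample (Lemma \ref{Lem_filter}).
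The logarithmic rate is therefore sufficient.

Section \ref{sec_est} defines the estimators, and Section \ref{sec_main} states the main results.
Section \ref{sec_disc} contains examples and a comparison with the literature. The proofs are
collected in Section \ref{sec_proofs}. Three appendices contain the facts that we use on stable
convergence, on Hardy spaces and densities, and on polar factors.

We finish the introduction with some notation. A sequence $y=(y_t)_{t\in\ZZ_+}$ is identified with the
formal power series $y(z)=\sum_{t\geq0}y_tz^t$, so products are convolutions. In particular, $X$ and $Z$
stand for $(X_t)_{t\in\ZZ_+}$ and $(Z_t)_{t\in\ZZ_+}$. We put $y^{[n]}:=\sum_{t=0}^ny_tz^t$, and
$\|y\|_p$ is the $\ell^p$-norm of the coefficients. Further,
\[
 \|f\|_{(s)}:=\sum_{j=0}^\infty(1+j)^s|f_j|,\qquad
 [y]_n:=\max_{0\leq j\leq n}(1+j)^{-\gamma}|y_{n-j}|.
\]
For $s\geq0$, the series with $\|f\|_{(s)}<\infty$ form a Banach algebra $\cA_s$, and (A1) means that
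$\phi\in\cA_{2\gamma}$. Let $\cP_n$ be the set of real polynomials $q$ of degree at most $n$ with
$q(0)=1$. Normalized arc length on $\TT$ is denoted by $\mu$. For vectors and matrices, $\|\cdot\|$ is
the Euclidean and the induced norm, $\|\cdot\|_F$ is the Frobenius norm, $\be_1$ is the first unit vector,
and $\bV^{1/2}$ is the positive semidefinite square root. The letter $C$ denotes positive constants
not depending on $n$.

\section{Preliminaries on the estimators}\label{sec_est}

In terms of power series, \eqref{AR} reads
\begin{equation}\label{xi}
 \phi X=\xi,\qquad\text{where}\quad \xi:=Z+b,\quad b_t:=\sum_{j>t}\vartheta_jX_{t-j}.
\end{equation}
Almost surely $\xi$ converges in $\DD$.

The roots of interest are selected by an open set $D$ which is symmetric to the real axis and whose
closure lies in $\DD$. We suppose that $\phi$ has no zero on the boundary of $D$, and that it has
$d\geq1$ zeros $z_1,\ldots,z_d$ in $D$, counted with multiplicity. For example, $D=\{|z|<1/R\}$ with
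$R>1$ selects the roots of modulus larger than $R$, provided that no root has modulus $R$. Put
\[
 \chi(z):=\prod_{i=1}^d(1-z/z_i)=1-\alpha_1z-\cdots-\alpha_dz^d,\qquad \psi:=\phi/\chi .
\]
Let $\bA$ be the $d\times d$ companion matrix with first row $\balpha^\top$ and ones on the
subdiagonal. Its eigenvalues are the selected roots $1/z_i$. Let $\Theta$ be the inner factor of $\psi$,
normalized by $\Theta(0)>0$ (see Appendix \ref{app_Hardy}), and let $\kappa:=1/\Theta(0)$.

For $n\geq3$, let $\vare_n:=(\log n)^{-1/5}$ and $m_n:=\lceil\log\log n\rceil$. The estimators are
defined in three stages.

\smallskip
\noindent\emph{A fit with all the lags.} For $q\in\cP_n$, put
\[
 R_n(q):=\frac1{n+1}\sum_{t=0}^n(qX)_t^2,\qquad J_n(q):=\|q\|_{(2\gamma)}+[qX]_n .
\]
Let $\hphi$ minimize $R_n+\vare_nJ_n$ over $\cP_n$. The objective is coercive, and it is strictly
convex on the almost sure event $\{X_0\neq0\}$. Hence $\hphi$ exists uniquely. The second term of the
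penalty controls the residuals near the end of the sample.

\smallskip
\noindent\emph{Removal of the other roots.} Write $\hphi=\hchi\hpsi$, where $\hchi$ is the product of
the factors $1-z/\widehat z$ over the zeros $\widehat z$ of $\hphi$ in $D$. Let $\hu$ minimize
\begin{equation}\label{u_def}
 \|u\hpsi\|_2^2+m_n^{-1}\|u\|_2^2\qquad\text{over } u\in\cP_{m_n}.
\end{equation}
Define the filtered series, which depends on $n$, and a scale estimate by
\[
 Y:=\hu\hpsi^{\,2}X,\qquad \hs:=R_n(\hphi)^{1/2}\,\|\hu\hpsi\|_2 .
\]

\smallskip
\noindent\emph{Least squares for the filtered series.} With $\bY_t:=(Y_{t-1},\ldots,Y_{t-d})^\top$ and
$Y_t:=0$ for $t<0$, put
\begin{equation}\label{LSE}
 \bV_n:=\sum_{t=0}^n\bY_t\bY_t^\top,\qquad \halpha:=\bV_n^{-1}\sum_{t=0}^n\bY_tY_t .
\end{equation}

We will see that, with probability tending to $1$, the degree of $\hchi$ is $d$ and $\bV_n$ is
invertible. So $d$ need not be known, and the definitions on the exceptional event are immaterial.
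Apart from $\gamma$ and $D$, the estimators depend only on $X_0,\ldots,X_n$.

\section{Mixing convergence using random scaling, and efficiency}\label{sec_main}

Let $\cF_n:=\sigma(X_t:t\leq n)$ and $\cF_\infty:=\sigma(X_t:t\in\ZZ)$. Limits are taken as
$n\to\infty$. The first theorem does not involve $D$, and it holds whether or not the process is
supercritical.

\begin{Thm}\label{Thm_cons}
Under {\rm(A1)--(A3)}, with $\delta_n:=(\log n)^{-\gamma/10}$, we have
\[
 \|\hphi-\phi\|_{(\gamma)}=\OP(\delta_n),\qquad J_n(\hphi)=\OP(1),\qquad R_n(\hphi)\stoch\sigma^2 .
\]
\end{Thm}

Our main result is the following.

\begin{Thm}\label{Thm_mixing}
Suppose {\rm(A1)--(A3)}, let $D$ be as in Section \ref{sec_est}, and let the innovations be Gaussian.
Then
\[
 \hs^{-1}\bV_n^{1/2}(\halpha-\balpha)\to\bN\qquad\text{$\cF_\infty$-mixing,}
\]
where $\bN$ is a $d$-dimensional standard normal vector independent of $\cF_\infty$.
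\end{Thm}

\begin{Rem}
Let $c$ be the $(1-\vare)$-quantile of the chi-squared law with $d$ degrees of freedom. By Theorem
\ref{Thm_mixing}, the ellipsoid
$\{\ba\in\RR^d:(\halpha-\ba)^\top\bV_n(\halpha-\ba)\leq c\,\hs^2\}$ covers $\balpha$ with probability
tending to $1-\vare$. The same holds conditionally on any event of $\cF_\infty$ having positive
probability. \proofend
\end{Rem}

The next theorem gives the rate, and it does not require Gaussian innovations. Let $(Z_t')$ be a copy
of $(Z_t)$ independent of $\cF_\infty$, and put
\begin{equation}\label{UvF}
 U_j:=\sum_{i=0}^\infty\Theta_iZ'_{i+j},\qquad
 \bv:=\bA^{-1}\Theta(\bA^{-1})\xi(\bA^{-1})\be_1,\qquad
 \bF:=\sum_{j=0}^\infty\bA^{-j}\bv\bv^\top(\bA^{-j})^\top ,
\end{equation}
where $\Theta_i$ are the Taylor coefficients of $\Theta$. Since $|\Theta|=1$ almost everywhere on $\TT$,
the variables $U_j$ are uncorrelated with variance $\sigma^2$. The matrix
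$\Theta(\bA^{-1})\xi(\bA^{-1})$ is almost surely invertible, because $\Theta(z_i)\neq0$ and $Z_0$ has a
density. It commutes with $\bA$, and $\be_1$ is a cyclic vector of $\bA$. Hence $\bv$ is cyclic as
well, and $\bF$ is almost surely positive definite.

\begin{Thm}\label{Thm_stable}
Suppose {\rm(A1)--(A3)}, and let $D$ be as in Section \ref{sec_est}. Then
\[
 (\bA^n)^\top(\halpha-\balpha)\to\bF^{-1}\sum_{j=0}^\infty U_j\bA^{-j}\bv
 \qquad\text{$\cF_\infty$-stably.}
\]
\end{Thm}

In particular, every simple explosive root $\lambda$, real or complex, can be estimated with an error
$\OP(|\lambda|^{-n})$, by isolating $\{1/\lambda,1/\overline\lambda\}$ with $D$. If $d=1$, then
$\balpha=\lambda$ is the root itself, and we write $\hlambda$ for $\halpha$.

\begin{Cor}\label{Cor_root}
Under the conditions of Theorem \ref{Thm_stable} with $d=1$,
\[
 \lambda^n\xi(1/\lambda)(\hlambda-\lambda)\to
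 \frac{\lambda^2-1}{\Theta(1/\lambda)}\sum_{j=0}^\infty\lambda^{-j-1}U_j
 \qquad\text{$\cF_\infty$-mixing.}
\]
The limit has mean $0$ and standard deviation
\[
 \tau(\phi):=\frac{\sigma\sqrt{\lambda^2-1}}{|\Theta(1/\lambda)|},
\]
and it is normal if the innovations are Gaussian.
\end{Cor}

We now show that $\tau(\phi)$ cannot be improved. Let the innovations be Gaussian with known variance,
and let $X_t=0$ for $t<0$, so that $\xi=Z$. Let $\phi_0$ satisfy (A1) and have a simple real explosive
root $\lambda_0$. By Rouch\'e's theorem, every autoregressive function $\phi$ close to $\phi_0$ has a
unique root $\lambda=\lambda(\phi)$ near $\lambda_0$, and this root is real and simple. Take for $D$ a
small disc centred at $1/\lambda_0$. For estimators $\tlambda=\tlambda(X_0,\ldots,X_n)$ and $x>0$, put
\[
 \cR_x(\widetilde\lambda):=\lim_{\vare\downarrow0}\ \sup_{\|\phi-\phi_0\|_{(2\gamma)}<\vare}\
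 \limsup_{n\to\infty}\ \PP_\phi\bigl(|\lambda^nZ(1/\lambda)(\tlambda-\lambda)|>x\bigr).
\]

\begin{Thm}\label{Thm_eff}
In this setting, for every sequence of real-valued estimators and every $x>0$,
\[
 \cR_x(\widetilde\lambda)\geq\PP(\tau(\phi_0)|N|>x)=\cR_x(\widehat\lambda),
\]
where $N$ is a standard normal random variable.
\end{Thm}

\begin{Rem}
If $\psi$ is known, then the LSE can be computed from the AR(1) process $\psi X$. Its asymptotic
standard deviation in the above scaling is $\sigma\sqrt{\lambda^2-1}$. By the maximum principle,
$|\Theta(1/\lambda)|<1$ unless $\Theta=1$. Thus the unknown function $\psi$ causes no loss of efficiency
if and only if it is outer. \proofend
\end{Rem}

\section{Discussion on related results}\label{sec_disc}

First, consider the AR(2) processes of \cite{BarNedPap}, and let $\chi=1-\lambda_1z$ and
$\psi=1-\lambda_2z$. If $|\lambda_2|\leq1$, then $\Theta=1$. If $|\lambda_2|>1$, then
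$1/|\Theta(1/\lambda_1)|=|\lambda_1\lambda_2-1|/|\lambda_1-\lambda_2|$. Theorem \ref{Thm_mixing} covers
both cases without using the order of the process. It concerns a different estimator, so it does not
formally contain the theorem of \cite{BarNedPap}. Section 4 of that paper points out that a square root
scaling brings in random orthogonal matrices whose joint behaviour with the martingale term has to be
justified. We handle them by Lemma \ref{Lem_polar}, and we do not need them to converge.

Two examples show what infinite order allows:
\begin{align}
 \phi(z)&=(1-z)^4\bigl(2\ee^{-z/(1-z)}-1\bigr),\label{ex1}\\
 \phi(z)&=(1-2z)(1-z)^4\,\ee^{-z/(1-z)}.\label{ex2}
\end{align}
In both cases $\phi''$ is bounded in $\DD$. Hence $\sum j^4\vartheta_j^2<\infty$, and (A1) holds. The
function \eqref{ex1} has the explosive roots $1+(\log2+2\pi\ii k)^{-1}$, $k\in\ZZ$, and each of them can be
estimated at its own exponential rate. The function \eqref{ex2} has the single explosive root $2$, but
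$\Theta(z)=\exp\{-\frac{1+z}{2(1-z)}\}$. The optimal error is therefore $\ee^{3/2}$ times that of the
AR(1) process with parameter $2$. The second example also explains why we use all the lags.

\begin{Pro}\label{Pro_sieve}
Let $\phi$ be given by \eqref{ex2}, suppose {\rm(A2)}, and let $X_t=0$ for $t<0$. Let $p_n=o(n)$ and
$C_0>0$. Then, with probability tending to $1$, no $q\in\cP_{p_n}$ satisfies both $\|q\|_2\leq C_0$ and
$\sum_{t=p_n}^n(qX)_t^2\leq n^{C_0}$.
\end{Pro}

Consequently, no fit of order $o(n)$, by least squares or otherwise, can have both $\ell^2$-consistent
coefficients and a consistent residual variance in this example.

Next, suppose that $d=1$ and that $\psi$ has no zero in the closed unit disc. Then
$X_t=\lambda X_{t-1}+(\xi/\psi)_t$ is an AR(1) process with short memory errors. For such errors the
ordinary LSE already has the rate $|\lambda|^{-n}$, see Magdalinos and Petrova \cite{MagPet} and Blumensaat
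\cite{Blu}. The latter paper also gives a feasible $t$-statistic for Gaussian ARMA errors. In our
generality the errors $\xi/\psi$ may themselves grow exponentially. Koul and Pflug \cite{KouPfl} treated
a different semiparametric problem, in which the order is $1$ and the innovation density is unknown.

Related phenomena are known for finite-dimensional unstable systems stabilized by feedback, where the
data are stationary and the rate is $n^{-1/2}$. There the asymptotic variance of an estimated unstable
pole stays bounded as the model order grows (M{\aa}rtensson and Hjalmarsson \cite{MarHja}), and an
all-pass factor appears in high order fits (Galrinho, Everitt and Hjalmarsson \cite{GalEveHja}).

Some of our tools have precedents as well. Fitting a filter by a convex program with a norm constraint,
and using the square of a filter, are ideas from Nemirovski's theory of adaptive denoising, see Juditsky
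and Nemirovski \cite{JudNem} and Ostrovskii \cite[Proposition 2.3]{Ost}. There the square serves to bound a
Fourier $\ell^1$-norm. The passage from $g$ to $(1+g)/2$ in Lemma \ref{Lem_key} is borrowed from the theory
of nonparametric maximum likelihood, see van de Geer \cite[Chapter 4]{Gee}.

\begin{Rem}
Some decay of the coefficients is necessary. Let $p>2$ and $1/p<a<1/2$, and consider
$\psi_k=1+k^{-a}\sum_{j=1}^kg_jz^j$ with $g_j\in[-1,1]$. Then $\|\psi_k-1\|_p\to0$ as $k\to\infty$.
If the $g_j$ are independent and uniform, then Theorem \ref{Thm_RV} gives
$\EE\log|\psi_k|\geq(1/2-a)\log k-C$ on $\TT$. By \eqref{inner_formula}, we can thus choose them so that
the inner factor of $\psi_k$ tends to $0$ at the origin. For large $k$, $\psi_k$ has no zero in
$\{|z|\leq3/4\}$, so by Harnack's inequality the inner factor tends to $0$ at $1/2$ as well. Now apply Theorem
\ref{Thm_eff} at $(1-2z)\psi_k$. It shows that if $\ell^p$-neighbourhoods of $\phi_0=1-2z$ were used in the
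definition of $\cR_x$, then $\cR_x=1$ would hold for every estimator and every $x$. \proofend
\end{Rem}

We do not know whether square summability could replace (A1). We make no claim of optimality for the
rate in Theorem \ref{Thm_cons}, and our limit theorems are pointwise in $\phi$.

\section{Proofs}\label{sec_proofs}

Put $\nu:=n+1$. Tightness and convergence in probability may be proved conditionally on
$(X_t)_{t<0}$. Hence, up to and including Lemma \ref{Lem_filter}, we treat $b$ in \eqref{xi} as
non-random. By (A1) and (A3), $|b_t|\leq C(1+t)^{-2\gamma}$.

\begin{Lem}\label{Lem_basic}
{\rm(i)} For all sequences $y$ and all $f\in\cA_\gamma$, we have $[fy]_n\leq\|f\|_{(\gamma)}[y]_n$.

\noindent{\rm(ii)} If $y$ is a polynomial of degree at most $n$ and $f\in\cA_{2\gamma}$, then
\[
 \|fy-(fy)^{[n]}\|_2\leq\nu^{1/2-\gamma}\|f\|_{(2\gamma)}[y]_n .
\]
{\rm(iii)} We have $[b]_n\leq C\nu^{-\gamma}$, $\|b^{[n]}\|_2\leq C\nu^{1/2-\gamma}$ and $[\xi]_n=\OP(1)$.

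\noindent{\rm(iv)} Let $s_n(z)^2:=\sum_{t=0}^n|z|^{2t}$. For $|z|\leq1$ and $x>0$,
\[
 \PP\bigl(|\xi^{[n]}(z)|\leq xs_n(z)\bigr)\leq Cx,\qquad \nu/s_n(z)^2\leq1+2\nu(1-|z|).
\]
\end{Lem}

\noindent\textbf{Proof.}
Part (i) follows from $1+i+j\leq(1+i)(1+j)$. For (ii), the non-zero coefficients of
$z^jy-(z^jy)^{[n]}$ are among the last $\min(j,\nu)$ coefficients of $y$. Their $\ell^2$-norm is at most
$\min(j,\nu)^{1/2+\gamma}[y]_n\leq j^{2\gamma}\nu^{1/2-\gamma}[y]_n$. We multiply this by $|f_j|$ and sum
over $j$. The bounds on $b$ in (iii) are immediate, and
\[
 \PP([Z]_n>x)\leq\sum_{j=1}^\infty\PP\bigl((|Z_0|/x)^{1/\gamma}>j\bigr)
 \leq x^{-1/\gamma}\,\EE|Z_0|^{1/\gamma}.
\]
For (iv), the real or the imaginary part of the vector $(z^t)_{t=0}^n$ has squared norm at least
$s_n(z)^2/2$, and Theorem \ref{Thm_RV} applies to it. Finally, for $a=|z|^2<1$ we have
$a^\nu\leq(1+\nu(1-a))^{-1}$. Hence $s_n(z)^2=(1-a^\nu)/(1-a)\geq\nu/(1+\nu(1-a))$, and
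$1-a\leq2(1-|z|)$. The case $a=1$ is trivial. \proofend

\smallskip
The next lemma says that a filter with a moderate penalty cannot overfit. Let $K:=\|\phi\|_1\geq1$.

\begin{Lem}\label{Lem_key}
Let $\cQ_n:=\{q\in\cP_n:J_n(q)\leq(\log n)^{1/4},\ R_n(q)\leq2\sigma^2\}$. There are random variables
$\Delta_n=\OP((\log n)^{-1/2})$ such that
\[
 R_n(q)\geq\sigma^2+\frac{\sigma^2}{2K^2}\|q-\phi\|_2^2-\Delta_n\qquad\text{for all } q\in\cQ_n .
\]
\end{Lem}

\noindent\textbf{Proof.}
All the $\OP$ bounds in this proof are uniform over $q\in\cQ_n$. Put
\[
 g:=q/\phi,\qquad w:=(qX)^{[n]},\qquad \eta:=\nu^{-\gamma/4},\qquad
 G:=\{\zeta\in\TT:|\phi(\zeta)|\geq\eta\}.
\]
There are five steps.

{\sl Step 1 (an identity on the closed disc):}
By \eqref{xi}, the series $q\xi^{[n]}$ and $\phi w$ agree up to degree $n$. Hence
\begin{equation}\label{identity}
 q\xi^{[n]}=\phi w+z^\nu r
\end{equation}
for some $r\in\cA_0$. Parts (ii) and (iii) of Lemma \ref{Lem_basic} give
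\begin{equation}\label{r_bound}
 \frac{\|r\|_2}{\eta\sqrt\nu}
 \leq\nu^{-3\gamma/4}\bigl(\|q\|_{(2\gamma)}[\xi]_n+\|\phi\|_{(2\gamma)}[w]_n\bigr)
 =\OP(\nu^{-\gamma/2}).
\end{equation}

{\sl Step 2 (the residual variance controls $g$ on $G$):}
On $G$ we have $gZ^{[n]}=w+z^\nu r/\phi-gb^{[n]}$ and $|g|\leq\|q\|_1/\eta$. By \eqref{r_bound},
Lemma \ref{Lem_basic}(iii) and $\|w\|_2^2=\nu R_n(q)\leq2\sigma^2\nu$,
\begin{equation}\label{gZ}
 \frac1\nu\int_G|g|^2|Z^{[n]}|^2\,\dd\mu\leq R_n(q)+\OP(\nu^{-\gamma/2}).
\end{equation}
The left hand side equals $\sigma^2\int_G|g|^2\dd\mu+\sum_{j,k=0}^nq_jq_kD_{j-k}$, where
\[
 D_l:=\frac1\nu\sum_{s,t=0}^nc_{l+s-t}\bigl(Z_sZ_t-\sigma^2\one_{\{s=t\}}\bigr),\qquad
 c_k:=\int_G\zeta^k|\phi(\zeta)|^{-2}\,\mu(\dd\zeta).
\]
By Parseval's identity, $\sum_k|c_k|^2\leq\eta^{-4}=\nu^\gamma$. Since $\EE Z_0^4<\infty$, it follows
that $\EE|D_l|^2\leq C\nu^{\gamma-1}$. Thus $D^*:=\max_{|l|\leq n}(1+|l|)^{-2\gamma}|D_l|$ satisfies
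\[
 \EE(D^*)^2\leq C\nu^{\gamma-1}\sum_{|l|\leq n}(1+|l|)^{-3\gamma}\leq C\nu^{-2\gamma}.
\]
Moreover, $|\sum_{j,k}q_jq_kD_{j-k}|\leq\|q\|_{(2\gamma)}^2D^*$. Together with \eqref{gZ}, this yields
\begin{equation}\label{g_on_G}
 \sigma^2\int_G|g|^2\,\dd\mu\leq R_n(q)+\OP(\nu^{-\gamma/2}).
\end{equation}

{\sl Step 3 (a stopped Brownian motion):}
Let $B$ be a planar Brownian motion started at $0$, defined on a separate probability space with
probability $\PP'$ and expectation $\EE'$. Let $T$ be its hitting time of $\TT$, so that $B_T$ has the law
$\mu$. Put
\[
 S:=T\wedge\inf\{t\leq T:|\phi(B_t)|\leq\eta|B_t|^\nu\},\qquad H:=\{S<T\}.
\]
These depend neither on the data nor on $q$. Up to time $S$, the path stays in the compact set
$\{|z|\leq1:|\phi(z)|\geq\eta|z|^\nu\}$. This set contains no zero of $\phi$, since $\phi(0)=1$. Therefore
$\log(K/|\phi(B_{t\wedge S})|)$ is a bounded non-negative martingale started at $\log K$. On $H$ we have
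$|\phi(B_S)|=\eta|B_S|^\nu$, so its final value is at least $\log(1/\eta)+\nu(1-|B_S|)$. On $H^c$ we have
$B_S=B_T\in G$. Optional stopping gives
\begin{equation}\label{H_bounds}
 \PP'(H)\leq\frac{4\log K}{\gamma\log\nu},\qquad \EE'\bigl(\nu(1-|B_S|)\bigr)\leq\log K .
\end{equation}
Similarly, for every $L>0$, the process $\max\{-L,\log|(1+g(B_{t\wedge S}))/2|\}$ is a bounded
submartingale, by subharmonicity. It starts at $0$, since $g(0)=1$. We let $L\to\infty$, and use
$\log|(1+g)/2|\leq\log^+|g|$ on $H$. This gives
\begin{equation}\label{Jensen}
 -\EE'\Bigl(\one_{H^c}\log\Bigl|\frac{1+g(B_S)}2\Bigr|\Bigr)\leq\EE'\bigl(\one_H\log^+|g(B_S)|\bigr).
\end{equation}

{\sl Step 4 (the contribution of $H$):}
On $H$, identity \eqref{identity} gives $|g\,\xi^{[n]}|\leq|w|+|r|/\eta$ at the point $B_S$. Using
$\log^+x\leq x$, at this point we get
\[
 \log^+|g|\leq\frac{|w|+|r|/\eta}{\sqrt\nu}+\frac{\sqrt\nu}{s_n}+\log^+\frac{s_n}{|\xi^{[n]}|}.
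\]
We bound the $L^2(\PP')$-norms of the three terms. For $f\in\cA_0$ we have
$\EE'|f(B_S)|^2\leq\EE'|f(B_T)|^2=\|f\|_2^2$. Hence the first norm is at most
$\sqrt2\,\sigma+\OP(\nu^{-\gamma/2})$ by \eqref{r_bound}. The second is at most $(1+2\log K)^{1/2}$ by
Lemma \ref{Lem_basic}(iv) and \eqref{H_bounds}. The third does not depend on $q$. Its square has bounded
expectation under $\PP$, by Lemma \ref{Lem_basic}(iv) and Fubini's theorem. The Cauchy--Schwarz inequality
and \eqref{H_bounds} now give
\begin{equation}\label{bad}
 \EE'\bigl(\one_H\log^+|g(B_S)|\bigr)=\OP((\log n)^{-1/2}).
\end{equation}

{\sl Step 5 (conclusion):}
For every $a\in\CC$, the inequality $\log x\leq x-1$ with $x=|1+a|^2/4$ yields
\[
 |a-1|^2\leq2(|a|^2-1)-8\log|(1+a)/2| .
\]
We put $a=g(B_T)$ and integrate over $H^c\subset\{B_T\in G\}$. By \eqref{g_on_G}--\eqref{bad},
\[
 \EE'\bigl(\one_{H^c}|g(B_T)-1|^2\bigr)\leq2\bigl(\sigma^{-2}R_n(q)-1\bigr)+\OP((\log n)^{-1/2}).
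\]
Since $|\phi|\leq K$, the left hand side is at least
$K^{-2}\bigl(\|q-\phi\|_2^2-\PP'(H)\|q-\phi\|_1^2\bigr)$. Here
$\PP'(H)\|q-\phi\|_1^2\leq C(\log n)^{-1/2}$ for $q\in\cQ_n$, which completes the proof. \proofend

\smallskip
\noindent\textbf{Proof of Theorem \ref{Thm_cons}.}
The residuals of $\phi^{[n]}\in\cP_n$ up to time $n$ are $\xi_0,\ldots,\xi_n$. By Lemma
\ref{Lem_basic}(iii), $R_n(\phi^{[n]})=\sigma^2+\OP(n^{-\gamma})$ and $J_n(\phi^{[n]})=\OP(1)$. Hence
\begin{equation}\label{basic_ineq}
 R_n(\hphi)+\vare_nJ_n(\hphi)\leq\sigma^2+\OP(\vare_n).
\end{equation}
Since $1/\vare_n=o((\log n)^{1/4})$, we get $\PP(\hphi\in\cQ_n)\to1$. Lemma \ref{Lem_key} and
\eqref{basic_ineq} then give $R_n(\hphi)\stoch\sigma^2$ and
\[
 \frac{\sigma^2}{2K^2}\|\hphi-\phi\|_2^2+\vare_nJ_n(\hphi)=\OP(\vare_n).
\]
Thus $J_n(\hphi)=\OP(1)$ and $\|\hphi-\phi\|_2=\OP(\vare_n^{1/2})$. For every positive integer $L$,
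splitting the sum at $L$ gives
$\|f\|_{(\gamma)}\leq L^{\gamma+1/2}\|f\|_2+L^{-\gamma}\|f\|_{(2\gamma)}$. We take $f=\hphi-\phi$ and
$L=\lceil\vare_n^{-1/2}\rceil$. As $\gamma\leq1/4$, both terms are
$\OP(\vare_n^{\gamma/2})=\OP(\delta_n)$. \proofend

\begin{Lem}\label{Lem_factor}
We have $\psi\in\cA_\gamma$, $\PP(\deg\hchi=d)\to1$ and
$\|\hchi-\chi\|_{(\gamma)}+\|\hpsi-\psi\|_{(\gamma)}=\OP(\delta_n)$. Further, there are non-random
$u_n\in\cP_{m_n}$ such that
\[
 \|u_n\|_{(\gamma)}\leq Cm_n^2,\qquad \|\hu-u_n\|_{(\gamma)}=\OP(m_n^3\delta_n),\qquad
 \|u_n\psi-\kappa\Theta\|_2\to0 .
\]
Consequently, $\|\hu\hpsi-\kappa\Theta\|_2\stoch0$ and $\hs\stoch\sigma\kappa$.
\end{Lem}

\noindent\textbf{Proof.}
Surround the distinct points among $z_1,\ldots,z_d$ by small disjoint closed discs in $D\setminus\{0\}$.
On the closure of $D$, outside the interiors of these discs, $|\phi|$ is bounded away from $0$. By
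Theorem \ref{Thm_cons} and Rouch\'e's theorem, with probability tending to $1$ the polynomial $\hphi$ has
exactly $d$ zeros in $D$, all inside the discs. The sum of their $(-k)$-th powers is the integral of
$(2\pi\ii)^{-1}z^{-k}\hphi'/\hphi$ over the boundary circles. It differs from $\sum_iz_i^{-k}$ by
$\OP(\delta_n)$. Newton's identities give the bound on $\hchi-\chi$.

The Laurent coefficients of $1/\chi$ on $\TT$ decay geometrically. Hence $\chi$ is invertible in the
Banach algebra of two-sided sequences with the norm $\sum_{j\in\ZZ}(1+|j|)^\gamma|f_j|$. The quotient
$\psi=\phi/\chi$ belongs to this algebra and is analytic in $\DD$, so $\psi\in\cA_\gamma$. Since
inversion in a Banach algebra is locally Lipschitz, the bound on $\hpsi-\psi$ follows.

Let $u_n$ minimize \eqref{u_def} with $\psi$ in place of $\hpsi$. The vector $\ba$ of its non-constant
coefficients solves $(\bGamma+m_n^{-1}\bI)\ba=-\bc$, where
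\[
 \Gamma_{jk}=\int_\TT\zeta^{j-k}|\psi|^2\,\dd\mu,\qquad c_j=\int_\TT\zeta^j|\psi|^2\,\dd\mu,
 \qquad 1\leq j,k\leq m_n .
\]
The matrix $\bGamma$ is positive semidefinite, so $\|\ba\|\leq Cm_n$. Replacing $\psi$ by $\hpsi$ changes
$\bGamma$ and $\bc$ in norm by at most $\sup_\TT||\hpsi|^2-|\psi|^2|=\OP(\delta_n)$. Hence it changes $\ba$
by $\OP(m_n^2\delta_n)$. For polynomials of degree at most $m_n$ we have
$\|\cdot\|_{(\gamma)}\leq(m_n+1)\|\cdot\|_2$, which proves the first two claims on $u_n$.

Write $\psi=\Theta O$ with $O$ outer, so that $O(0)=\kappa$. For every polynomial $u$ with $u(0)=1$,
\begin{equation}\label{Pyth}
 \|u\psi\|_2^2=\|uO\|_2^2=\kappa^2+\|uO-\kappa\|_2^2=\kappa^2+\|u\psi-\kappa\Theta\|_2^2 .
\end{equation}
By Beurling's theorem, there are polynomials $u$ with $\|uO-\kappa\|_2$ arbitrarily small. Taking real
parts of the coefficients and dividing by $u(0)$, which is close to $1$, we may suppose that they are
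real and $u(0)=1$. For each fixed such $u$, the definition of $u_n$ gives
$\limsup_n\|u_n\psi\|_2\leq\|u\psi\|_2$. Hence $\|u_n\psi-\kappa\Theta\|_2\to0$ by \eqref{Pyth}. The
last statement follows from $m_n^3\delta_n\to0$ and Theorem \ref{Thm_cons}. \proofend

\smallskip
Fix $\varrho\in(0,1)$ with $\|\bA^{-j}\|\leq C\varrho^j$, $j\in\ZZ_+$. The following lemma shows that
$Y$ behaves like a purely explosive AR($d$) process driven by $\kappa\Theta\xi$.

\begin{Lem}\label{Lem_filter}
The sequence $W:=\chi Y$ satisfies $\max_{t\leq n}|W_t|=\OP(n)$,
\begin{equation}\label{W_limits}
 \sum_{j=0}^n\varrho^j\bigl|W_{n-j}-\kappa(\Theta Z)_{n-j}\bigr|\stoch0
 \qquad\text{and}\qquad
 W^{[n]}(\bA^{-1})\stoch\kappa\,\Theta(\bA^{-1})\xi(\bA^{-1}).
\end{equation}
\end{Lem}

\noindent\textbf{Proof.}
Put $y:=\chi\hpsi X$. Then
\begin{equation}\label{two_eq}
 \hchi y=\chi\hphi X,\qquad \psi y=\hpsi\xi .
\end{equation}
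By Theorem \ref{Thm_cons} and Lemmas \ref{Lem_basic} and \ref{Lem_factor}, both $[\hchi y]_n$ and
$[\psi y]_n$ are $\OP(1)$. Let $f_2$ be a polynomial interpolating $1/\psi$ at the zeros of $\chi$, with
multiplicities. Then $f_1:=(1-f_2\psi)/\chi$ belongs to $\cA_\gamma$, by the argument used for $\psi$ above.
Since $f_1\chi+f_2\psi=1$,
\[
 y=f_1\hchi y+f_2\psi y+f_1(\chi-\hchi)y .
\]
Lemma \ref{Lem_basic}(i) gives $[y]_n\leq\OP(1)+\oP(1)[y]_n$. As $[y]_n$ is finite, $[y]_n=\OP(1)$.

By the second equation in \eqref{two_eq},
\[
 W=\hu\hpsi y=\hu\hpsi\xi+\hu(\hpsi-\psi)y .
\]
Hence Lemmas \ref{Lem_basic} and \ref{Lem_factor} yield
\[
 [W-u_n\psi Z]_n\leq\|\hu\hpsi-u_n\psi\|_{(\gamma)}[\xi]_n+\|u_n\psi\|_{(\gamma)}[b]_n
 +\|\hu(\hpsi-\psi)\|_{(\gamma)}[y]_n\stoch0 .
\]
In particular, $[W]_n=\OP(m_n^2)$, which gives the bound on $\max_{t\leq n}|W_t|$. Further, for all $t$,
\[
 \EE\bigl|((u_n\psi-\kappa\Theta)Z)_t\bigr|\leq\sigma\|u_n\psi-\kappa\Theta\|_2\to0 .
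\]
The last two displays prove the first limit in \eqref{W_limits}.

For the second one, note that $\psi W=\hu\hpsi^{\,2}\xi$. Therefore
$\psi W^{[n]}-\hu\hpsi^{\,2}\xi^{[n]}$ is divisible by $z^\nu$, and its $\ell^1$-norm is $\OP(n^2)$. Its
value at $\bA^{-1}$ is thus $\OP(n^2\varrho^n)$. The map $f\mapsto f(\bA^{-1})$ is multiplicative and
continuous in $\|\cdot\|_2$. So Lemma \ref{Lem_factor} gives
\[
 \psi(\bA^{-1})W^{[n]}(\bA^{-1})\stoch\kappa\,\psi(\bA^{-1})\Theta(\bA^{-1})\xi(\bA^{-1}).
\]
Finally, $\psi(\bA^{-1})$ is invertible, since $\psi(z_i)\neq0$ for all $i$. \proofend

\smallskip
We also need a form of Anderson's \cite{And} argument in which the driving sequence may depend on $n$.

\begin{Lem}\label{Lem_AR}
For each $n$, let $W$ be a random sequence and $Y=W/\chi$. Define $\bY_t$ and $\bV_n$ as in \eqref{LSE},
and put $\bM_n:=\sum_{t=0}^n\bY_tW_t$. Suppose that $\max_{t\leq n}|W_t|=\OP(n)$, that
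$\sum_{j=0}^n\varrho^j|W_{n-j}|=\OP(1)$, and that
$\bv_n:=\bA^{-1}W^{[n]}(\bA^{-1})\be_1\stoch\bv_\infty$. Then
\[
 \bA^{-n}\bV_n(\bA^{-n})^\top\stoch\sum_{j=0}^\infty\bA^{-j}\bv_\infty\bv_\infty^\top(\bA^{-j})^\top,
 \qquad \bA^{-n}\bM_n-\sum_{j=0}^nW_{n-j}\bA^{-j}\bv_\infty\stoch\boldsymbol 0 .
\]
\end{Lem}

\noindent\textbf{Proof.}
We have $\bY_0=\boldsymbol 0$ and $\bY_{t+1}=\bA\bY_t+W_t\be_1$. Thus, for $0\leq j\leq n$,
\[
 \bA^{-n}\bY_{n-j}=\bA^{-j}\bv_n-\sum_{s=n-j}^nW_s\bA^{-j-1-s}\be_1=\bA^{-j}\bv_n+\OP(n\varrho^n),
\]
uniformly in $j$. We substitute this into the sums defining $\bV_n$ and $\bM_n$. The remainders
contribute $\OP(n^3\varrho^n)$, and the assumptions allow us to replace $\bv_n$ by $\bv_\infty$.
\proofend

\smallskip
\noindent\textbf{Proof of Theorems \ref{Thm_mixing} and \ref{Thm_stable}.}
We proceed in three steps.

{\sl Step 1 (separating the two halves of the sample):}
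Let $k:=\lfloor n/2\rfloor$. Let $(\widetilde Z_t)_{t\in\ZZ}$ be independent variables having the law of
$Z_0$ and independent of $\cF_\infty$. Put $Z_t^{(n)}:=Z_t$ for $t>k$ and $Z_t^{(n)}:=\widetilde Z_t$ for
$t\leq k$. Define
\[
 U_j^{(n)}:=\sum_{i=0}^\infty\Theta_iZ^{(n)}_{n-j-i},\qquad
 \bS_n:=\sum_{j=0}^\infty U_j^{(n)}\bA^{-j},\qquad \bS:=\sum_{j=0}^\infty U_j\bA^{-j}.
\]
The matrix $\bS_n$ is independent of $\cF_k$ and has the law of $\bS$. Hence $\bS_n\to\bS$
$\cF_\infty$-mixing by Lemma \ref{Lem_mix}. For $j\leq n$,
\[
 \EE\bigl(U_j^{(n)}-(\Theta Z)_{n-j}\bigr)^2\leq2\sigma^2\sum_{i\geq n-j-k}\Theta_i^2 .
\]
This is at most $2\sigma^2$, and it tends to $0$ for fixed $j$. By Lemma \ref{Lem_filter}, we can apply
Lemma \ref{Lem_AR} with $\bv_\infty=\kappa\bv$, and we obtain
\begin{equation}\label{FM}
 \bF_n:=\kappa^{-2}\bA^{-n}\bV_n(\bA^{-n})^\top\stoch\bF,\qquad
 \bA^{-n}\bM_n=\kappa^2\bS_n\bv+\oP(1).
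\end{equation}
In particular, $\bV_n$ is invertible with probability tending to $1$. In that case
$\halpha-\balpha=\bV_n^{-1}\bM_n$, because $Y_t=\balpha^\top\bY_t+W_t$.

{\sl Step 2 (non-random scaling):}
By \eqref{FM}, $(\bA^n)^\top(\halpha-\balpha)=\bF^{-1}\bS_n\bv+\oP(1)$. Since $\bF$ and $\bv$ are
$\cF_\infty$-measurable, Theorem \ref{Thm_stable} follows from Theorem \ref{Thm_Slutsky}.

{\sl Step 3 (random scaling):}
Let the innovations be Gaussian. Then $U_j^{(n)}$, $j\in\ZZ_+$, are independent $\cN(0,\sigma^2)$
variables. Define $\bv_n^*$ and $\bF_n^*$ as in \eqref{UvF}, with $\xi^{[k]}$ in place of $\xi$. They are
$\cF_k$-measurable, they converge almost surely to $\bv$ and $\bF$, and $\bF_n^*$ is almost surely positive
definite. Conditionally on $\cF_k$, the vector
\[
 \bN_n:=\sigma^{-1}(\bF_n^*)^{-1/2}\bS_n\bv_n^*
\]
is standard normal. For an invertible matrix $\bC$, let $\cO(\bC):=(\bC\bC^\top)^{-1/2}\bC$ be its
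orthogonal polar factor. Put $\bC_n:=\bA^n\bF_n^{1/2}$ and $\bC_n^*:=\bA^n(\bF_n^*)^{1/2}$. Then
$\bV_n=\kappa^2\bC_n\bC_n^\top$, so \eqref{FM} gives
\[
 \bV_n^{1/2}(\halpha-\balpha)=\kappa^{-1}\cO(\bC_n)\bF_n^{-1/2}\bA^{-n}\bM_n
 =\sigma\kappa\,\cO(\bC_n)\bN_n+\oP(1).
\]
Since $(\bC_n^*)^{-1}\bC_n=(\bF_n^*)^{-1/2}\bF_n^{1/2}\stoch\bI_d$, Lemma \ref{Lem_polar} allows us to
replace $\cO(\bC_n)$ by the $\cF_k$-measurable orthogonal matrix $\cO(\bC_n^*)$. The vector
$\cO(\bC_n^*)\bN_n$ is standard normal and independent of $\cF_k$. Theorem \ref{Thm_mixing} now follows
from Lemma \ref{Lem_mix}, Theorem \ref{Thm_Slutsky} and $\hs\stoch\sigma\kappa$. \proofend

\smallskip
\noindent\textbf{Proof of Corollary \ref{Cor_root}.}
For $d=1$ we have $\bv=\lambda^{-1}\Theta(1/\lambda)\xi(1/\lambda)$ and $\bF=\bv^2/(1-\lambda^{-2})$.
We multiply the convergence in Theorem \ref{Thm_stable} by the $\cF_\infty$-measurable variable
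$\xi(1/\lambda)$. The resulting limit is independent of $\cF_\infty$, so the convergence is mixing. The
variance of $\sum_j\lambda^{-j-1}U_j$ is $\sigma^2/(\lambda^2-1)$. \proofend

\smallskip
\noindent\textbf{Proof of Theorem \ref{Thm_eff}.}
Write $z_1=1/\lambda$. There are four steps.

{\sl Step 1 (the upper bound):}
We apply \eqref{inner_formula} to $\psi=\phi/(1-\lambda z)$. Here $\psi(z_1)=-z_1\phi'(z_1)$, and
$|1-\lambda\zeta|=|\lambda||1-z_1\zeta|$ on $\TT$. Therefore
\begin{equation}\label{tau_formula}
 \tau(\phi)=\frac{\sigma\sqrt{\lambda^2-1}}{(1-z_1^2)|\phi'(z_1)|}
 \exp\Bigl\{\int_\TT\frac{1-z_1^2}{|\zeta-z_1|^2}\log|\phi(\zeta)|\,\mu(\dd\zeta)\Bigr\}.
\end{equation}
Both $z_1$ and $\phi'(z_1)$ depend continuously on $\phi$. By Fatou's lemma, $\tau$ is upper
semicontinuous at $\phi_0$. Corollary \ref{Cor_root} therefore gives
$\cR_x(\widehat\lambda)=\PP(\tau(\phi_0)|N|>x)$.

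{\sl Step 2 (approximation by polynomials):}
For $\vare>0$, choose $l$ with $\|\phi_0^{[l]}-\phi_0\|_{(2\gamma)}\leq\vare$. For $\zeta\in\TT$, let
$a_\vare(\zeta)$ be the average of $\log|\phi_0^{[l]}(\zeta)+t\zeta|$ over $t\in[-\vare,\vare]$. We always
have $a_\vare(\zeta)\geq\log\vare-1$, since this average is smallest when $\phi_0^{[l]}(\zeta)=0$. If
$|\phi_0(\zeta)|>4\vare$, then also $a_\vare(\zeta)\geq\log(|\phi_0(\zeta)|/2)$. Hence
$a_\vare\geq\log|\phi_0|-3$ on $\TT$, and $a_\vare\to\log|\phi_0|$ almost everywhere as $\vare\downarrow0$.
By Fatou's lemma and Fubini's theorem, suitable choices of $t$ give real polynomials $\phi_i\to\phi_0$ in
$\cA_{2\gamma}$ with $\phi_i(0)=1$ and
\[
 \liminf_{i\to\infty}\int_\TT\log|\phi_i|\,\dd\mu\geq\int_\TT\log|\phi_0|\,\dd\mu .
\]
The functions $\log|\phi_i|$ are uniformly bounded from above and converge almost everywhere. By the lemmas
of Fatou and Scheff\'e, they converge in $L^1(\mu)$. Hence $\tau(\phi_i)\to\tau(\phi_0)$ by
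\eqref{tau_formula}.

Now fix a small $\vare>0$ and $\tau'\in(0,\tau(\phi_0))$. Choose one of these polynomials, say $\phi_*$, with
$\|\phi_*-\phi_0\|_{(2\gamma)}<\vare$ and $\tau(\phi_*)>\tau'$. Suppose that it has $k$ zeros in $\DD$. For
$\bbeta\in\RR^k$, put $p_\bbeta(z):=1-\beta_1z-\cdots-\beta_kz^k$. We can write $\phi_*=p_{\bbeta_*}h$, where
the real polynomial $h$ has no zero in $\DD$, and hence is outer. Consider the submodel
$\phi_\bbeta:=p_\bbeta h$. For $\bbeta$ near $\bbeta_*$, the polynomial $p_\bbeta$ has $k$ zeros
$z_1,\ldots,z_k$ in $\DD$, and $\Theta$ is the Blaschke product with the zeros $z_2,\ldots,z_k$. So
$\tau(\phi_\bbeta)$ is continuous there. Let $\cB$ be a ball around $\bbeta_*$ on which all this holds, and on
which $\|\phi_\bbeta-\phi_0\|_{(2\gamma)}<\vare$ and $\tau(\phi_\bbeta)>\tau'$.

{\sl Step 3 (the information in the submodel):}
In the submodel, $hX=Z/p_\bbeta$ is an AR($k$) process, and observing it up to time $n$ is equivalent to
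observing $X$. From now on, $\bV_n$ is the matrix \eqref{LSE} formed from $hX$ with $k$ lags, and $\bA$ is the
companion matrix of $\bbeta$. Fix $\bbeta\in\cB$. Lemma \ref{Lem_AR}, with $\chi=p_\bbeta$ and $W=Z$, gives
$\bA^{-n}\bV_n(\bA^{-n})^\top\stoch\bF$. Here $\bF$ is the positive definite matrix formed as in
\eqref{UvF} from $\bv=\bA^{-1}Z(\bA^{-1})\be_1$. Put
\[
 \bell(y):=(y^{k-1},\ldots,y,1)^\top,\qquad Q_\bbeta(y):=y^k-\bbeta^\top\bell(y).
\]
Then $(y\bI_k-\bA)\bell(y)=Q_\bbeta(y)\be_1$. So $\bA\bell(\lambda)=\lambda\bell(\lambda)$, and the spectral
projection $\bPi$ of $\bA$ at $\lambda$ satisfies $\bPi\be_1=\bell(\lambda)/Q_\bbeta'(\lambda)$. We claim that
\begin{equation}\label{info}
 \sigma^2Z(z_1)^2\,\bell(\lambda)^\top\bF^{-1}\bell(\lambda)\geq Q_\bbeta'(\lambda)^2\tau(\phi_\bbeta)^2 .
\end{equation}
For $\bc\in\RR^k$, let $f_\bc(z):=\bc^\top(\bI_k-z\bA^{-1})^{-1}\bv$, so that
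$\|f_\bc\|_2^2=\bc^\top\bF\bc$. The map $\bc\mapsto f_\bc$ is injective. Its range is therefore the whole
$k$-dimensional space of real rational functions with denominator $\prod_i(1-z_iz)$ and numerator of degree less
than $k$. Choose $\bc$ with $f_\bc=\Theta/(1-z_1z)$. Then $\bc^\top\bF\bc=1/(1-z_1^2)$. Multiplying $f_\bc$ by
$1-z_1z$ and letting $z\to\lambda$, we get
\[
 \frac1{\Theta(z_1)}=\Theta(\lambda)=\bc^\top\bPi\bv
 =\frac{z_1Z(z_1)\,\bc^\top\bell(\lambda)}{Q_\bbeta'(\lambda)} .
\]
Now \eqref{info} follows from
$\bell(\lambda)^\top\bF^{-1}\bell(\lambda)\geq(\bc^\top\bell(\lambda))^2/(\bc^\top\bF\bc)$.

{\sl Step 4 (a Bayesian bound):}
Give $\bbeta$ the prior $\pi=\cN_k(\bbeta_*,\sigma^2\rho^{-1}\bI_k)$, where $\rho>0$. Given
$X_0,\ldots,X_n$, the posterior is normal with covariance matrix $\sigma^2\bSigma_n$, where
$\bSigma_n:=(\rho\bI_k+\bV_n)^{-1}$. Since $Q_\bbeta$ is affine in $\bbeta$, the variable
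\[
 \Lambda_n:=\frac{Q_\bbeta(\tlambda)}{\sigma\bigl(\bell(\tlambda)^\top\bSigma_n\bell(\tlambda)\bigr)^{1/2}}
\]
is conditionally normal with variance $1$. Consequently,
\begin{equation}\label{Bayes}
 \int_{\RR^k}\PP_{\phi_\bbeta}(|\Lambda_n|\leq x/\tau')\,\pi(\dd\bbeta)\leq\PP(|N|\leq x/\tau').
\end{equation}
Fix $\bbeta\in\cB$, and let $E_n:=\{|\lambda^nZ(z_1)(\tlambda-\lambda)|\leq x\}$. On $E_n$ we have
$\tlambda-\lambda=\OP(|\lambda|^{-n})$. Since $\bA^{-n}\to\boldsymbol 0$, on this event
\[
 \lambda^n\bA^{-n}\bell(\tlambda)=\bell(\lambda)+\oP(1),\qquad
 |\lambda^nQ_\bbeta(\tlambda)|\leq\frac{x|Q_\bbeta'(\lambda)|}{|Z(z_1)|}+\oP(1).
\]
Moreover, $(\bA^n)^\top\bSigma_n\bA^n\stoch\bF^{-1}$. By \eqref{info},
$|\Lambda_n|\leq x/\tau(\phi_\bbeta)+\oP(1)$ on $E_n$. Thus
$\PP_{\phi_\bbeta}(E_n\cap\{|\Lambda_n|>x/\tau'\})\to0$. Fatou's lemma, dominated convergence and \eqref{Bayes}
yield
\[
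 \sup_{\bbeta\in\cB}\limsup_{n\to\infty}\PP_{\phi_\bbeta}(E_n^c)
 \geq\limsup_{n\to\infty}\int_\cB\PP_{\phi_\bbeta}(E_n^c)\,\pi(\dd\bbeta)
 \geq\pi(\cB)-\PP(|N|\leq x/\tau').
\]
We let $\rho\to\infty$, so that $\pi(\cB)\to1$. Letting $\tau'\uparrow\tau(\phi_0)$ and then
$\vare\downarrow0$ completes the proof. \proofend

\smallskip
\noindent\textbf{Proof of Proposition \ref{Pro_sieve}.}
Increasing $p_n$ only weakens the conditions on $q$, so we may suppose $p_n\geq4$. Put
$\psi:=\phi/(1-2z)$, $h:=n^{-1/2}$ and $z_0:=1-2h$. We work on the event where $\|Z^{[n]}\|_1\leq n^2$ and
$|Z^{[n]}(z_0)|\geq1$. Its probability tends to $1$ by Lemma \ref{Lem_basic}(iv). Suppose that $q$ has both
properties in the statement. We derive a contradiction for all $n$ above a non-random bound.

Let $w:=(qZ/\psi)^{[n]}=((1-2z)qX)^{[n]}$. For $t>p_n$ we have $|w_t|\leq3n^{C_0/2}$. For $t\leq p_n$, Cauchy's
estimate for $qZ^{[n]}/\psi$ on the circle $|z|=1-p_n^{-1/2}$ gives $|w_t|\leq n^C\ee^{3\sqrt{p_n}}$. Hence
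$qZ^{[n]}=\psi w+z^\nu r$ with $\|w\|_1+\|r\|_1\leq\ee^{o(\sqrt n)}$. On the circle $|z-z_0|=h$ we have
$|\psi(z)|\leq C\ee^{-\sqrt n/3}$ and $|z|^\nu\leq\ee^{-\sqrt n}$. So $\log|qZ^{[n]}|\leq-\sqrt n/4$ there, for
large $n$. The mean of $\log|Z^{[n]}|$ over this circle is at least $\log|Z^{[n]}(z_0)|\geq0$. Thus the mean of
$\log|q|$ over it is at most $-\sqrt n/4$.

Fix $L\geq8$. On the disc $|z-z_0|\leq Lh$ we have
$\log|q|\leq\omega_n:=\log(C_0\sqrt\nu)+p_nLh=o(\sqrt n)$. The subharmonic function
\[
 f(\zeta):=\bigl(\log|q(z_0+h\zeta)|-\omega_n\bigr)/\sqrt n
\]
is non-positive for $|\zeta|\leq L$, and its mean over $|\zeta|=1$ is at most $-1/4$. The Poisson kernel is at
least $1/3$ for $|\zeta|\leq1/2$, so $f\leq-1/12$ there. By the three circles theorem,
$f\leq-\log2/(12\log(2L))$ for $|\zeta|\leq L/2$. The corresponding disc in the variable $z$ contains the arc
$\{\ee^{\ii t}:|t|\leq Lh/4\}$, whose $\mu$-measure is $Lh/(4\pi)$. Since $q(0)=1$, Jensen's inequality gives
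\[
 C_0\geq\int_\TT\log^+|q|\,\dd\mu\geq\int_\TT\log^+\frac1{|q|}\,\dd\mu
 \geq\frac{L\log2}{48\pi\log(2L)}-o(1).
\]
This is impossible if $L$ was chosen large enough. \proofend

\appendix

\vspace*{5mm}
\noindent{\bf\Large Appendices}

\section{Stable convergence}\label{app_stable}

Random vectors $\zeta_n$ converge $\cF_\infty$-stably to $\zeta$ if
$\EE(\eta h(\zeta_n))\to\EE(\eta h(\zeta))$ for every integrable $\cF_\infty$-measurable $\eta$ and every
bounded continuous $h$. If, in addition, $\zeta$ is independent of $\cF_\infty$, then the convergence is
called $\cF_\infty$-mixing.

\begin{Thm}[H\"ausler and Luschgy {\cite[Theorem 3.18]{HauLus}}]\label{Thm_Slutsky}
Let $\zeta_n\to\zeta$ $\cF_\infty$-stably, and let $\eta_n\stoch\eta$, where the random vector $\eta$ is
$\cF_\infty$-measurable. Then $h(\zeta_n,\eta_n)\to h(\zeta,\eta)$ $\cF_\infty$-stably for every continuous $h$.
\end{Thm}

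\begin{Lem}\label{Lem_mix}
Let $\zeta$ be independent of $\cF_\infty$. If $\zeta_n$ has the law of $\zeta$ and is independent of
$\cF_{k_n}$, where $k_n\to\infty$, then $\zeta_n\to\zeta$ $\cF_\infty$-mixing.
\end{Lem}

Indeed, $\eta$ can be replaced by $\EE(\eta\,|\,\cF_{k_n})$ with an error tending to $0$ in $L^1$, and the
expectation then factorizes.

\section{Inner factors and densities of weighted sums}\label{app_Hardy}

The following facts can be found in Rudin \cite[Chapter 17]{Rud}. Let $\psi$ have square summable
coefficients and $\psi(0)=1$. Then $\log|\psi|\in L^1(\mu)$ and $\psi=\Theta O$, where
\[
 O(z):=\exp\Bigl\{\int_\TT\frac{\zeta+z}{\zeta-z}\log|\psi(\zeta)|\,\mu(\dd\zeta)\Bigr\}
\]
is the outer factor. The inner factor $\Theta$ is analytic and bounded by $1$ in $\DD$, and its boundary values
have modulus $1$ almost everywhere. In particular,
\begin{equation}\label{inner_formula}
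 |\Theta(z)|=|\psi(z)|\exp\Bigl\{-\int_\TT\frac{1-|z|^2}{|\zeta-z|^2}\log|\psi(\zeta)|\,\mu(\dd\zeta)\Bigr\},
 \qquad z\in\DD .
\end{equation}
If $\psi$ has real coefficients, then so do $\Theta$ and $O$. The function $\psi$ is called outer if $\Theta=1$.
Beurling's theorem states that the products of $O$ with polynomials are dense in the space of all power series
with square summable coefficients.

The next bound is a consequence of theorems of Rogozin and Ball.

\begin{Thm}[Rudelson and Vershynin {\cite[Theorem 1.2]{RudVer}}]\label{Thm_RV}
Let $\zeta_1,\ldots,\zeta_n$ be independent real random variables with densities bounded by $L$, and let
$a_1,\ldots,a_n\in\RR$ satisfy $\sum_ja_j^2=1$. Then $\sum_ja_j\zeta_j$ has a density bounded by $\sqrt2\,L$.
\end{Thm}

\section{Perturbation of polar factors}\label{app_polar}

Bounds of the following type are due to Li \cite{Li}. We include a short proof. What matters for us is that the
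bound does not depend on $\bC$.

\begin{Lem}\label{Lem_polar}
If $\bC\in\RR^{d\times d}$ is invertible and $\|\bE\|_F\leq1/2$, then
$\|\cO(\bC(\bI_d+\bE))-\cO(\bC)\|_F\leq4\|\bE\|_F$.
\end{Lem}

\noindent\textbf{Proof.}
For $t\in[0,1]$, write $\bC(\bI_d+t\bE)=\bP\bO$, where $\bP$ is positive definite, $\bO$ is orthogonal, and both
are smooth in $t$. Put $\bOmega:=\dot\bO\bO^\top$, which is antisymmetric, and
$\widetilde\bE:=\bO(\bI_d+t\bE)^{-1}\bE\bO^\top$. Differentiation gives
$\dot\bP+\bP\bOmega=\bP\widetilde\bE$. Subtracting the transpose, we get
$\bP\bOmega+\bOmega\bP=\bP\widetilde\bE-\widetilde\bE^\top\bP$. In an orthonormal eigenbasis of $\bP$ this
implies $|\Omega_{ij}|\leq|\widetilde E_{ij}|+|\widetilde E_{ji}|$. Hence
$\|\dot\bO\|_F\leq2\|\widetilde\bE\|_F\leq4\|\bE\|_F$, and we integrate over $t$. \proofend

\end{document}
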